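# Adaptive KNN Classification by Comparison with Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the general excess risk bound of Zhao and Lai for adaptive kNN classification. Each training sample is encoded as its label divided by its distance to the test point. All kNN votes are monotone in these numbers, which reduces the problem to independent coin tosses. The published remainder $2(N+20)e^{-2\ln^2N}$ is too small, as an explicit example shows. We prove the bound with the same main term and the remainder $(N+1)e^{-\frac12\ln^2N}$, in which the constant $1/2$ is optimal. The published convergence rates follow.

## 1 Introduction

The accuracy of the k Nearest Neighbor (kNN) classifier depends on $k$, and the best $k$ varies with the test point. A natural remedy is to add neighbors one at a time until their vote is statistically significant. Rules of this type were introduced in (Balsubramani et al. 2019) and (Cai and Wei 2021). A version with a single design parameter was studied in (Zhao and Lai 2021). The main theorem of that paper bounds the excess risk without smoothness, margin or tail assumptions, and it leads to nearly minimax optimal rates.

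The difficulty of this theorem is that it controls only the *averages* of the regression function over balls. An individual neighbor may favor the wrong label, so it is not enough to condition on the features and apply a concentration inequality. The proceedings version of (Zhao and Lai 2021) contains no proofs, but two methods for this difficulty are available. In (Balsubramani et al. 2019), a uniform convergence theorem of Vapnik–Chervonenkis type is developed for conditional probabilities. In (Chaudhuri and Dasgupta 2014), the sample is regenerated given the $(k+1)$-th neighbor, which identifies the conditional law of the first $k$ labels. Applying the second method separately to each $k$ is the simplest earlier route to the theorem that we know.

In this paper, we observe that an inequality between ball averages is exactly a stochastic ordering of two real random variables. It follows that the worst regression function is constant near the test point, and then the labels are coin tosses. This argument has two advantages. Firstly, it needs no uniform convergence theorem, no conditional law of the neighbors, and no analysis of a ball with random radius. Secondly, one comparison handles all $k$ at once and loses nothing, so it also shows where to look for extremal examples.

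These examples reveal that Theorem 1 of (Zhao and Lai 2021) is false as printed: the constant $2$ in the exponent of its remainder must be replaced by $1/2$. We prove the theorem with this correction. The classifier, the assumptions and the main term are unchanged, and the prefactor of the remainder is smaller.

Several ingredients come from earlier work. Defining a hard region through ball averages, and finishing with the Hoeffding and Chernoff bounds, follows (Chaudhuri and Dasgupta 2014). Excluding a wrong stop and then exhibiting one successful $k$ follows (Balsubramani et al. 2019; Cai and Wei 2021). The fact that a kNN vote can be decided by comparing the ordered distances of the two classes was used for computation in (Liu, Moore, and Gray 2006). Quantile coupling is classical (Lehmann 1955). Our contribution is the reduction in Lemma 1.

Section 2 fixes the notation, and Section 3 contains the whole proof of the general bound. Sections 4 and 5 derive the convergence rates. Section 6 shows that the correction is necessary, and Section 7 concludes.

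## 2 The Adaptive Method

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,N$, with $N\ge2$, be i.i.d. copies of $(\mathbf X,Y)\in\mathbb R^d\times\{-1,1\}$, where $\mathbf X$ has pdf $f$. Write $\mathrm P(S)=\mathrm P(\mathbf X\in S)$ and
$$\eta(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x],\qquad \eta(S)=\mathbb E[Y\mid\mathbf X\in S],\qquad \ell=\ln N.$$
Test points $\mathbf x$ lie in the support of $\mathbf X$. We denote the open ball by $B(\mathbf x,r)$, with $B(\mathbf x,\infty)=\mathbb R^d$.

The *vote* $V_k$ is the sum of the labels of the $k$ nearest neighbors of $\mathbf x$. Given a positive integer $k_{max}\le N$, the classifier $g$ of (Zhao and Lai 2021) stops at the first $k\le k_{max}$ such that
$$|V_k|>\ell\sqrt k,\tag{1}$$
and returns $\operatorname{sign}(V_k)$. If there is no such $k$, it returns a random label. Since (1) forces $k>\ell^2$, the search may start at $\lceil\ell^2\rceil$.

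Let $R$ be the risk of $g$, averaged over the training set, and let $R^*$ be the Bayes risk. Disagreeing with the Bayes rule at $\mathbf x$ costs $|\eta(\mathbf x)|$, so
$$R-R^*=\int f(\mathbf x)|\eta(\mathbf x)|\,\mathrm P\big(g(\mathbf x)\ne\operatorname{sign}\eta(\mathbf x)\big)\,d\mathbf x.\tag{2}$$

## 3 General Bound

Let $\rho(\mathbf x)\in[0,\infty]$ be the largest radius such that
$$\operatorname{sign}(\eta(\mathbf x))\,\eta(B(\mathbf x,r))\ge\tfrac12|\eta(\mathbf x)|\quad\text{for all }0<r<\rho(\mathbf x),$$
and let $p(\mathbf x)=\mathrm P(B(\mathbf x,\rho(\mathbf x)))$. For $\eta(\mathbf x)\neq0$, these are the quantities in (9)–(11) of (Zhao and Lai 2021).

**Theorem 1.** *With the convention $1/0=\infty$, let*
$$S_N=\left\{\mathbf x:\ |\eta(\mathbf x)|\le\max\left\{\sqrt{\frac{32}{Np(\mathbf x)}},\ \frac4{\sqrt{k_{max}}}\right\}\ln N\right\}.$$
*Then*
$$R-R^*\le\int_{S_N}f(\mathbf x)|\eta(\mathbf x)|\,d\mathbf x+(N+1)e^{-\frac12\ln^2N}.\tag{3}$$

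The idea is that no vote decreases when a positive sample moves closer or a negative sample moves away. Raising the ball averages has precisely this effect in distribution.

**Lemma 1.** *Fix $f$ and $\mathbf x$. If two regression functions satisfy $\eta(B(\mathbf x,r))\ge\tilde\eta(B(\mathbf x,r))$ for all $r>0$, then their votes can be coupled so that $V_k\ge\tilde V_k$ for all $k$.*

*Proof.* Give each sample the score $Z_i=Y_i/\|\mathbf X_i-\mathbf x\|$. Then $V_k$ is the sum of the signs of the $k$ scores of largest modulus, with ties broken by index.

This sum is nondecreasing in each $Z_i$. For $k=N$ this is clear. For $k<N$, the top $k-1$ of the other scores always vote. If $z$ is the next one, the remaining term is $-1$, then $\operatorname{sign}(z)$, then $+1$, as $Z_i$ increases through $-|z|$ and $|z|$.

For $C=B(\mathbf x,r)$,
$$\mathrm P(Z_i>1/r)=\mathrm P(C)\frac{1+\eta(C)}2,\qquad \mathrm P(Z_i<-1/r)=\mathrm P(C)\frac{1-\eta(C)}2.$$
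Hence the continuous distribution functions of the scores satisfy $F\le\tilde F$. With $U_i$ independent and uniform on $(0,1)$, take $Z_i=F^{-1}(U_i)\ge\tilde F^{-1}(U_i)=\tilde Z_i$. ∎

It remains to treat coin tosses. If $W_k$ is a sum of $k$ independent signs of mean $\mu$, and $M$ is binomial, then (Hoeffding 1963; Hagerup and Rüb 1990)
$$\mathrm P(W_k\le\mu k-\ell\sqrt k)\le e^{-\ell^2/2},\qquad \mathrm P(M\le\mathbb EM/2)\le e^{-\mathbb EM/8}.\tag{4}$$

**Lemma 2.** *Let $B=B(\mathbf x,\rho)$ have mass $p$. Suppose that $\eta(B(\mathbf x,r))\ge\mu>0$ for $0<r<\rho$, and that*
$$\min\{Np/2,\ k_{max}\}\ge4\ell^2/\mu^2.\tag{5}$$
*Then $\mathrm P(g(\mathbf x)\ne1)\le(N+1)e^{-\ell^2/2}$.*

*Proof.* The event that the rule stops with a positive vote is preserved when the votes increase. Replacing $\eta$ by $\mu$ on $B$ raises no average over a ball centered at $\mathbf x$; for radii at least $\rho$, this holds because letting $r\uparrow\rho$ gives $\eta(B)\ge\mu$. By Lemma 1, we may therefore assume that $\eta=\mu$ on $B$.

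The labels in $B$ are now coin tosses independent of the locations. Thus $V_k=W_k$ for $k\le M$, where $W$ is a random walk with i.i.d. $\pm1$ steps of mean $\mu$, and $M\sim\mathrm{Bin}(N,p)$ counts the samples in $B$. By (5), $Np/8\ge\ell^2$. So by (4), except with probability $(N+1)e^{-\ell^2/2}$,
$$M>Np/2\qquad\text{and}\qquad W_k>\mu k-\ell\sqrt k\quad(1\le k\le N).$$
Then the rule does not stop with a negative vote up to $m=\min\{M,k_{max}\}$. It does stop by step $m$, since (5) gives $V_m>\mu m-\ell\sqrt m\ge\ell\sqrt m$. ∎

*Proof of Theorem 1.* Let $\mathbf x\notin S_N$, and assume by symmetry that $\eta(\mathbf x)>0$. The definition of $S_N$ gives (5) with $\mu=\eta(\mathbf x)/2$ and $\rho=\rho(\mathbf x)$. In (2), bound the probability by Lemma 2 outside $S_N$, and by $1$ inside. ∎

**Remark 1.** The proof works for every $\ell>0$. In particular, the published remainder is valid if $\ln N$ is doubled in both the stopping rule and $S_N$.

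**Remark 2.** If the constant in the exponent is not of interest, counting can replace both the coupling and the control of $M$. In the setting of Lemma 2, let $\ell^2\le k\le\min\{Np,k_{max}\}$. Take a concentric ball $C\subseteq B$ of mass $k/N$, containing $a$ positive and $b$ negative samples. The $k$ nearest neighbors either include all samples in $C$ or all lie in $C$, so
$$V_k\ge\min\{2a-k,\ k-2b\}.$$
Both terms have mean $k\eta(C)\ge\mu k$. By the Chernoff bound, a binomial variable of mean at most $k$ deviates from its mean by $t\le k$ in a given direction with probability at most $e^{-t^2/(3k)}$. Hence $\mathrm P(V_k\le\mu k-\ell\sqrt k)\le2e^{-\ell^2/12}$. The largest admissible $k$ is at least $4\ell^2/\mu^2$, so summing over $k$ gives Lemma 2 with the bound $2Ne^{-\ell^2/12}$. This already suffices for all the rates below.

## 4 Convergence Rates under Common Assumptions

We now recover Theorems 2 and 3 of (Zhao and Lai 2021). Put $\epsilon=\ell^2/N$, and let $c,C$ denote positive constants that depend only on the constants in the assumptions. Both theorems use the margin assumption
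$$\mathrm P(0<|\eta(\mathbf X)|<t)\le C_at^\alpha\qquad(t>0),\tag{6}$$
which gives $\int_{|\eta|\le t}f|\eta|\le C_at^{1+\alpha}$. Theorem 1 then yields
$$R-R^*\le\int_{p\eta^2\le32\epsilon}f|\eta|+C_a\left(\frac{4\ell}{\sqrt{k_{max}}}\right)^{1+\alpha}+(N+1)e^{-\ell^2/2}.\tag{7}$$
The last term decays faster than every power of $N$, so only the integral needs attention.

### Convergence Rate under Probabilistic Continuity

**Theorem 2.** *Assume (6), and that $|\eta(B(\mathbf x,r))-\eta(\mathbf x)|\le L\,\mathrm P^\gamma(B(\mathbf x,r))$ for all $\mathbf x$ and $r>0$, where $L,\gamma>0$. Then*
$$R-R^*=\mathcal O\left(\left(\frac{\ln^2N}N\right)^{\frac{\gamma(1+\alpha)}{2\gamma+1}}+\left(\frac{\ln^2N}{k_{max}}\right)^{\frac{1+\alpha}2}\right).$$

*Proof.* Every ball around $\mathbf x$ of mass at most $(|\eta(\mathbf x)|/(2L))^{1/\gamma}$ satisfies the inequality defining $\rho(\mathbf x)$. The mass is continuous in the radius, so
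$$p\ge\min\{1,(|\eta|/(2L))^{1/\gamma}\}\ge c|\eta|^{1/\gamma}.$$
Thus $p\eta^2\le32\epsilon$ implies $|\eta|\le C\epsilon^{\gamma/(2\gamma+1)}$. Apply (6) and (7). ∎

### Convergence Rate under a Tail Assumption

For pdfs that approach zero, assume that for some $\beta,D>0$,
$$\mathrm P(f(\mathbf X)<t)\le C_bt^\beta\quad(t>0),\qquad \mathrm P(B(\mathbf x,r))\ge C_df(\mathbf x)r^d\quad(0<r\le D).\tag{8}$$

**Theorem 3.** *Assume (6), (8), and that $|\eta(B(\mathbf x,r))-\eta(\mathbf x)|\le C_cr^2$ for all $\mathbf x$ and $r>0$. Then, for some constant $c$,*
$$R-R^*=\mathcal O\left(N^{-\min\left\{\beta,\frac{2\beta(1+\alpha)}{\beta d+2(\alpha+2\beta)}\right\}}\ln^cN+\left(\frac{\ln^2N}{k_{max}}\right)^{\frac{1+\alpha}2}\right).$$

*Proof.* Here $\rho\ge\sqrt{|\eta|/(2C_c)}$, so (8) and $|\eta|\le1$ give $p\ge cf|\eta|^{d/2}$. The domain of the integral in (7) is therefore contained in $\{f|\eta|^s\le C\epsilon\}$, with $s=2+d/2$.

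We use dyadic slices, as in (Audibert and Tsybakov 2007). For any $s>0$, let $t=\epsilon^{\beta/(\alpha+s\beta)}$. The region $|\eta|\le t$ contributes at most $C_at^{1+\alpha}$. On a slice $u<|\eta|\le2u$ we have $f<C\epsilon u^{-s}$, so the slice contributes $\mathcal O(\epsilon^\beta u^{1-s\beta})$. Summing over $u=2^jt<1$, $j\ge0$, gives
$$\int_{f|\eta|^s\le C\epsilon}f|\eta|=
\begin{cases}
\mathcal O\big(\epsilon^{\beta(1+\alpha)/(\alpha+s\beta)}\big),&s\beta>1,\\
\mathcal O\big(\epsilon^\beta\ln(1/\epsilon)\big),&s\beta=1,\\
\mathcal O\big(\epsilon^\beta\big),&s\beta<1.
\end{cases}\tag{9}$$
Taking $s=2+d/2$ proves the claim. ∎

## 5 Fast Convergence Rate for Symmetric Distributions

Lemma 2 also gives the dimension-free rates in Theorem 4 of (Zhao and Lai 2021). That result concerns a linear Bayes boundary, although its assumption (f) bounds only $|\eta|$. We include the sign of $\eta$ explicitly in (c) below. The bounds on $\nabla f$ and $\nabla^2\eta$ assumed there are not needed.

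**Theorem 4.** *Write $\mathbf x=(x_1,\mathbf z)$, and let $k_{max}$ grow linearly with $N$. Assume, with all constants positive, that:*

*(a) for $|x_1|<A$, $\eta$ is odd and $f$ is even in $x_1$;*

*(b) for $|x_1|<A$, $c_f\le f(x_1|\mathbf z)\le C_f$ and $c_\eta\le\partial\eta/\partial x_1\le C_\eta$;*

*(c) for $|x_1|\ge A/2$, $\operatorname{sign}(x_1)\eta(\mathbf x)\ge\delta$.*

*If $\mathrm P(B(\mathbf x,r))\ge f_Lr^d$ for all $\mathbf x$ and $r\le D$, then $R-R^*=\mathcal O(N^{-1}\ln^2N)$. If (8) holds instead, then*
$$R-R^*=\mathcal O\left(N^{-\frac{2\beta}{2\beta+1}}\ln^2N+N^{-\beta}\ln^{2\beta}N\right).$$

*Proof.* By (a) and (b), $c_\eta u\le\eta(u,\mathbf z)\le C_\eta u$ for $0\le u<A$. Together with (c) and the bound $C_f$, this gives (6) with $\alpha=1$.

Let $r\le r_0=\min\{D,A/4\}$, and by symmetry let $x_1>0$. If $x_1\ge3A/4$, then $\eta(B(\mathbf x,r))\ge\delta$. Otherwise the ball lies in the slab where (a) and (b) hold. A chord $(x_1-h,x_1+h)\times\{\mathbf z'\}$ of the ball has conditional mass at most $2C_fh$, and cancellation about zero gives
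$$\int_{x_1-h}^{x_1+h}\eta(u,\mathbf z')f(u|\mathbf z')\,du=\int_{|x_1-h|}^{x_1+h}\eta(u,\mathbf z')f(u|\mathbf z')\,du\ge2c_fc_\eta x_1h.$$
Averaging over the chords gives $\eta(B(\mathbf x,r))\ge c_fc_\eta x_1/C_f$. In both cases $\eta(B(\mathbf x,r))\ge\kappa\eta(\mathbf x)$, where $\kappa=\min\{\delta,c_fc_\eta/(C_fC_\eta)\}$.

Lemma 2 now applies with $\mu=\kappa|\eta(\mathbf x)|$ and $\rho=r_0$, unless $\mathrm P(B(\mathbf x,r_0))\eta^2(\mathbf x)\le C\epsilon$. Under the first mass assumption, these exceptional points have $|\eta|\le C\sqrt\epsilon$ and contribute $\mathcal O(\epsilon)$ to (2). Under (8), they have $f\eta^2\le C\epsilon$, and we apply (9) with $s=2$ and $\alpha=1$. ∎

## 6 Examples

In this section we test the remainder on constant regression functions. Let $f$ be any pdf, $\eta\equiv\theta\in(0,1)$ and $k_{max}=N$. Then $p\equiv1$, so $S_N$ is empty once $N\theta^2>32\ell^2$. The votes form a random walk, and $R-R^*=\theta\,\mathrm P(g(\mathbf x)=-1)$.

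Take $\theta=1/2$ and $N=10^5$, so that $132.5<\ell^2<133$ and $S_N$ is empty. If the $133$ nearest labels are all negative, the rule returns $-1$. Hence
$$R-R^*\ge\tfrac12\,4^{-133}>e^{-186},\qquad\text{whereas}\qquad2(N+20)e^{-2\ln^2N}<e^{-252}.$$
This contradicts inequality (13) of (Zhao and Lai 2021). Smaller values of $\theta$ exclude every constant above $1/2$.

**Proposition 1.** *For every $c>1/2$ there is a $\theta\in(0,1)$ such that, for all large $N$, $S_N$ is empty and $R-R^*\ge e^{-c\ln^2N}$.*

*Proof.* Fix $s\in(0,1)$, and put $\theta=s^2$ and $k=\lfloor\ell^2/s^2\rfloor+1$. Then $sk>\ell\sqrt k$, and $k\le N$ for large $N$. Cramér's theorem for coin tosses (Dembo and Zeitouni 1998, Section 2.2) states that $\mathrm P(V_k\le-sk)=e^{-(I+o(1))k}$, where
$$I=\frac{1-s}2\ln\frac{1-s}{1+\theta}+\frac{1+s}2\ln\frac{1+s}{1-\theta}.$$

A sequence with negative sum, rotated to begin just after its largest partial sum, has no positive partial sum. This is the rotation argument of (Dvoretzky and Motzkin 1947). Since rotations preserve the law of the labels,
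$$\mathrm P(V_k\le-sk,\ V_j\le0\text{ for all }j\le k)\ge\frac1k\,\mathrm P(V_k\le-sk).$$
On this event the rule returns $-1$, so $R-R^*\ge e^{-(I/s^2+o(1))\ell^2}$. Finally, $I=s^2/2+\mathcal O(s^3)$ as $s\to0$, so we can choose $s$ with $I/s^2<c$. ∎

Every power of $N$ is $e^{o(\ln^2N)}$. The constant $1/2$ in (3) therefore cannot be increased, even with an arbitrary polynomial prefactor.

## 7 Conclusion

A lower bound on ball averages allows all kNN votes near a test point to be compared with one biased random walk. The general bound of Zhao and Lai, with its exponent corrected to the optimal value, then follows from two binomial tail estimates. The comparison applies equally to any other decision rule that is monotone in the votes.
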